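\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}

\title{Detectability limit of wide untrained graph neural networks\\ at large degree: a one-half law for odd activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The detectability limit of a nonlinear graph neural network with random weights is determined for the sparse two-group stochastic block model at large average degree. The activation is odd and bounded, the input is centered noise, the width is an arbitrarily small fixed fraction of the number of vertices, and the depth is a large constant. The readout is a principal component, taken after discarding atypical vertices. If $a$ is the fraction of the variance of the activation carried by its linear part, the limit lies at signal-to-noise ratio $\max\{1,1/a-1\}$, where $1$ is the information-theoretic limit. Such a network is therefore optimal exactly when its activation is at least half linear. This includes the $\tanh$ network of Kawamoto, Tsubaki and Obuchi, whose mean-field estimate tends to $1.88$. For that network on regular block models, we also prove that the covariance gap between the groups grows exponentially with depth precisely above the Kesten--Stigum threshold. This holds at every degree $c\ge8$ for centered inputs, and at every sufficiently large degree for biased inputs.
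\end{abstract}

\section{Introduction}

When a graph neural network (GNN) performs well, it is hard to tell how much of the credit belongs to training. Kawamoto, Tsubaki and Obuchi \cite{KTO} proposed a direct test: leave the weights random, feed in noise, and ask how weak a planted partition the network can still find. On the stochastic block model (SBM), the strength of the partition is measured by a signal-to-noise ratio $\theta^2$, and no method succeeds when $\theta^2\le1$. They estimated the limit of an untrained $\tanh$ network by a mean-field approximation. At large degree, their estimate tends to $\theta^2=3\sqrt{2\pi}/4\approx1.88$.

Some loss of this kind is natural to expect, because each nonlinear layer turns a fixed fraction of its input into noise. Is the loss real? If so, which property of the activation sets its size?

We answer these questions for bounded odd activations and centered inputs, at large constant degree and depth, when the width is a small fixed fraction of the number of vertices. Let $a$ be the fraction of the variance of the activation that lies in its linear part. The limit is
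\begin{equation}\label{law}
\theta_*^2=\max\Bigl\{1,\ \frac1a-1\Bigr\}.
\end{equation}
Above it, a principal component of the features, computed after discarding atypical vertices, finds the partition without any labels. For $1<\theta<\theta_*$, every linear readout is nearly uncorrelated with the partition, even one fitted to the true labels (Theorem~\ref{main}). Nonlinearity thus costs nothing until it takes half of the variance. Sigmoidal activations have $a\ge2/\pi$. In particular, the network of \cite{KTO}, with its weight distribution unchanged, reaches the information-theoretic limit as the degree grows.

We then study the order parameter of the mean-field theory, the covariance gap between the groups, at a fixed degree. On regular block models, we compute its growth rate in depth exactly (Theorem~\ref{gap}). The rate is positive precisely above the Kesten--Stigum threshold. This holds for centered inputs at every degree $c\ge8$. At large fixed degree it also holds for biased inputs, which put the network in the state that the mean-field theory is meant to describe.

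\section{The untrained network and its relationship to other methods}\label{network}

Let $A$ be the adjacency matrix of a graph with $N$ vertices and expected degree $c$. The states $X^t$ and features $Y^t$ are $N\times D$ matrices that obey
\begin{equation}\label{dyn}
X^{t+1}=AY^tW^t,\qquad Y^{t+1}=\phi_{t+1}(X^{t+1}),\qquad 0\le t<T.
\end{equation}
The entries of the $D\times D$ matrices $W^t$ are independent $\mathcal N(0,1/D)$ variables. The entries of $Y^0$ are i.i.d.\ and bounded, with variance $v_0>0$. They are centered, except in Theorem~\ref{gap}(b). Weights and inputs are independent of each other and of the graph.

Let $g$ denote a standard Gaussian variable. We describe the activation by a bounded odd function $\psi$ with $\E\psi(g)^2=1$ and $\E[g\psi(g)]>0$. Its \emph{linear fraction} is
\[
a=\bigl(\E[g\psi(g)]\bigr)^2\in(0,1).
\]
With $\varrho$ the semicircle law on $[-2,2]$, define polynomials $p_t$ and numbers $q_t$ by
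\begin{equation}\label{rec}
p_0=v_0,\qquad q_t=\int x^2p_t\,d\varrho,\qquad p_{t+1}(x)=\frac{a}{q_t}\,x^2p_t(x)+1-a .
\end{equation}
Two kinds of network are considered.
\begin{itemize}
\item The \emph{minimal network} of \cite{KTO} has $\phi_t=\tanh$ and $Y^0=\tanh X^0$. Its states have size of order $\sqrt c$, so it is described by $\psi=\sign$, with $a=2/\pi$.
\item A \emph{normalized network} has $\phi_{t+1}(x)=\psi(x/\sqrt{cq_t})$ for a Lipschitz $\psi$. This amounts to scaling the weights so that the argument of $\psi$ has asymptotically unit variance.
\end{itemize}

Every sigmoid, meaning an odd nondecreasing $\psi$ that is concave on $[0,\infty)$, has $a\ge2/\pi$. To see this, put $h=|g|$ and $m=\E[h\psi(h)]/\E h$. Under the size-biased law of $h$, the function $\psi(h)-m$ is nondecreasing and centered, while $(\psi(h)+m)/h$ is nonincreasing. Their product therefore has nonpositive mean. This says that $1=\E\psi^2\le m^2=\pi a/2$. Table~\ref{tab} gives examples.

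\begin{table}[t]
\centering
\caption{Examples of Eq.~(\ref{law}). The information-theoretic limit is $\theta^2=1$.}\label{tab}
\begin{tabular}{lcc}
\toprule
network & $a$ & $\theta_*^2$\\
\midrule
minimal & $2/\pi$ & $1$\\
normalized, any sigmoid & $\ge2/\pi$ & $1$\\
normalized, $\psi(x)\propto\sin\omega x$ & $\omega^2/\sinh\omega^2$ & $\max\{1,\ \omega^{-2}\sinh\omega^2-1\}$\\
\bottomrule
\end{tabular}
\end{table}

Several algorithms designed for the SBM reach the information-theoretic limit \cite{Mas,MNS18,BLM}, and spectrally initialized belief propagation also attains the optimal accuracy \cite{HHMRS}. Trained GNNs come close in experiments \cite{CLB}. Our question concerns a generic method that was not designed for the model. In this respect Theorem~\ref{main} resembles the theorem of Montanari and Sen \cite{MS}, that the standard semidefinite relaxation approaches the limit as the degree grows.

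With a linear activation, Eq.~(\ref{dyn}) is a power iteration. Linear graph convolutions on block models with informative attributes have been analyzed in detail \cite{DZ}, as has the value of depth in message passing on such models \cite{Bar}. For nonlinear networks, there are results on oversmoothing \cite{OS} and on distinguishing graphons \cite{MBH}. The closest work to ours, after \cite{KTO}, is that of Epping et al.\ \cite{ERHS}. They extend the kernel recursion of \cite{Poole} to graph convolutions, identify a chaotic phase, and observe numerically that the kernel reflects the communities there. We know of no earlier proof of a detectability limit for an untrained nonlinear GNN.

Splitting a random layer into a linear part and a noise-like remainder is a familiar idea \cite{DFS,PW}, and it has been used to follow spiked eigenvalues through fully connected networks \cite{WWF}. In a GNN the remainder is filtered by the graph in every later layer. That filtering produces Eq.~(\ref{law}).

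\section{Exact theory of the detectability limit}

\subsection{Stochastic block model and the mean-field estimate}

The labels $\sigma_i\in\{\pm1\}$ are independent and uniform. Given the labels, each pair $\{i,j\}$ is an edge independently with probability $c(1+\lambda\sigma_i\sigma_j)/N$, where $0<\lambda<1$. We put $\theta=\lambda\sqrt c$. The parameter $\epsilon$ of \cite{KTO} is $(1-\lambda)/(1+\lambda)$. As predicted in \cite{DKMZ}, no estimator beats random guessing when $\theta\le1$ \cite{MNS15}.

The mean-field theory keeps only the average state in each group, and closes an equation for the $2\times2$ covariance matrix of these averages \cite[Eq.~(7)]{KTO}. Linearize that equation around its symmetric solution, whose entries all equal the positive root of $C=c^2\,\E\tanh^2(\sqrt C g)$. One layer then multiplies the gap $C_{11}-C_{12}$ by
\begin{equation}\label{mf}
c^2\lambda^2\,\E\tanh'(\sqrt C g)^2\ \longrightarrow\ \frac{4\theta^2}{3\sqrt{2\pi}}\qquad(c\to\infty).
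\end{equation}
This factor equals one at $\theta^2\approx1.88$.

\subsection{Dynamics of the spectral filter}

Informally, the covariance of the features at layer $t$ is $p_t(A/\sqrt c)$. A fraction $a$ of it is passed on linearly, and the rest is replaced by white noise. The bulk spectrum of $A/\sqrt c$ is $[-2,2]$, and for $\theta>1$ the partition creates an eigenvalue at $\ell$, where we write
\[
\ell=\theta+1/\theta,\qquad \ell_*=\theta_*+1/\theta_* .
\]
The question is whether $p_t(\ell)$ grows with $t$.

Equation~(\ref{rec}) is an instance of Kingman's model of selection and mutation \cite{King}, with fitness $x^2$ and mutation probability $1-a$. Like that model, it can be solved through a renewal equation; compare \cite{DM}. Put $s_t=\sqrt{a/q_t}$ and $\gamma_{t,k}=s_{t-1}\cdots s_{t-k}$, with $\gamma_{t,0}=1$.

\begin{lemma}\label{renewal}
There is a constant $C=C(a,v_0)$ such that, for $t\ge1$ and $0\le k\le t$,
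\[
p_t(x)\ge(1-a)(x/\ell_*)^{2t},\qquad \gamma_{t,k}\le Ct\,\ell_*^{-k}.
\]
If $a<1/2$, then $\gamma_{t,k}\le C\ell_*^{-k}$, and $\sup_tp_t(x)<\infty$ for $|x|<\ell_*$.
\end{lemma}

The value $1/2$ comes from the identity $\int(1-x^2/4)^{-1}d\varrho=2$. If the gain per layer is just large enough to sustain the edge of the bulk, the noise accumulated over all layers has variance $2(1-a)$. When $a>1/2$ this falls short of the total variance, and the excess collects at the edge. The edge is then neither amplified nor damped, so every eigenvalue beyond it is amplified. When $a<1/2$, the noise forces a smaller gain.

\subsection{Detectability limit}

Call a vertex \emph{$r$-good} if its ball of radius $r$ is a tree and every vertex in that ball has degree within $c\pm c^{3/4}$. The readout is as follows. Set to zero the rows of $Y^T$ whose vertices are not $(3T+2)$-good, take the second left singular vector $\hat x$ of the resulting matrix, and split the vertices by the sign of $\hat x$. The first singular vector only reflects the common component of the rows.

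Trimming is the usual precaution against high-degree vertices \cite{FO}. It affects a fraction of the rows that vanishes rapidly with $c$, and the network itself runs on the whole graph. The \emph{overlap} is the fraction of correctly classified vertices, up to a global sign. Let $\Phi$ be the Gaussian distribution function.

\begin{theorem}\label{main}
Consider the minimal network or a normalized network, with centered inputs and width $D=\lfloor\eta N\rfloor$, where $0<\eta\le1/4$. Let $\theta_*$ be given by Eq.~(\ref{law}). Fix $\theta$ and take $\lambda=\theta/\sqrt c$.
\begin{enumerate}
\item[(i)] Let $\theta>\theta_*$ and $\delta>0$. There is a constant $C$, independent of $\eta$, such that for every $T\ge C\log(1/\eta)$ and every $c\ge c_0$, with probability tending to one as $N\to\infty$,
\[
\frac{\langle\hat x,\sigma\rangle^2}{N}\ge1-\frac1{\theta^2}-\delta,
\qquad
\text{overlap}\ \ge\ \Phi\bigl(\sqrt{\theta^2-1}\bigr)-\delta .
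\]
\item[(ii)] Let $1<\theta<\theta_*$. There is a constant $C$, independent of $\eta$ and $T$, such that for every $T\ge1$ and every $c\ge c_0$,
\[
\limsup_{N\to\infty}\ \E\sup_{w:\,Y^Tw\neq0}\frac{\langle Y^Tw,\sigma\rangle^2}{N\,\|Y^Tw\|^2}\ \le\ C\eta .
\]
\end{enumerate}
The constant $c_0$ depends on $\theta$, $\eta$, $T$, the activation and the input law, and in (i) on $\delta$.
\end{theorem}

The bound in (ii) has the order of pure overfitting, since $D$ features of independent noise would already give $\eta$. For $\theta\le1$, every label-free readout fails by \cite{MNS15}. Lemma~\ref{renewal} and Theorem~\ref{main} are proved in Appendix~\ref{appA}.

\section{Covariance gap at a fixed degree}

In Theorem~\ref{main} the degree is chosen after the depth. On regular graphs, we can fix the degree and let the depth tend to infinity.

Consider a sequence of $c$-regular graphs with labels satisfying $\sum_i\sigma_i=0$, and write $d(i,j)$ for the graph distance. Assume that for every fixed $k\ge1$ there are $o(\sqrt N)$ cycles of length $k$, and that
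\begin{equation}\label{reg}
\frac1N\sum_{i,j:\,d(i,j)=k}\sigma_i\sigma_j\ \longrightarrow\ c(c-1)^{k-1}\lambda^k .
\end{equation}
The degree-regular SBM \cite{BMR} has these properties in probability. Here we put $\theta=\lambda\sqrt{c-1}$, so that the Kesten--Stigum threshold is again $\theta=1$.

Let $\mathsf x^t_\pm$ be the average of the first column of $X^t$ over the group $\pm$, and define
\[
\chi_t=\lim_{N\to\infty}\frac N2\,\E\bigl[(\mathsf x^t_+-\mathsf x^t_-)^2\bigr].
\]
The expectation is over weights and inputs. In the notation of \cite{KTO}, this is the limit of $N(C_{11}-C_{12})$.

\begin{theorem}\label{gap}
Consider the minimal network on such a sequence, with any width $D=D_N\to\infty$. Suppose that either
\begin{enumerate}
\item[(a)] the entries of $Y^0$ are centered and $c\ge8$; or
\item[(b)] they have nonzero mean and $c$ exceeds a constant depending only on their law.
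\end{enumerate}
Then $\chi_t$ exists for every $t\ge1$, and
\[
\lim_{t\to\infty}\chi_t^{1/t}=
\begin{cases}
\frac14(\theta+1/\theta)^2, & \theta>1,\\
1, & \theta\le1 .
\end{cases}
\]
\end{theorem}

For example, $X^0$ may be uniform on $[-1,1]$ in (a), and uniform on $[0,1]$ in (b). At $c=8$, the degree examined most closely in \cite{KTO}, the transition in (a) is at $\epsilon\approx0.45$. The mean-field value is $0.33$.

Case (b) tests the mean-field theory under its own hypothesis. The proof, given in Appendix~\ref{appB}, shows that at large depth the common component of the states has variance at least $c^2/2$, while the vertex-specific component has variance at most $33$. So the common component does dominate. Nevertheless, for fixed $\theta^2\in(1,3\sqrt{2\pi}/4)$ and large $c$, Eq.~(\ref{mf}) predicts that the gap decays, and in fact it grows exponentially. The neglected fluctuations have the same scale as the steep part of $\tanh$, and they adjust the gain until the bulk edge is marginal.

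\section{Discussion}

In the regime of Theorem~\ref{main}, the architecture alone accounts for the detectability limit of the minimal network. Training cannot improve that limit at large degree, because it already equals the information-theoretic one. The choice of activation matters only through $a$, and only when $a<1/2$.

Several questions remain open. Theorem~\ref{main} uses a width proportional to $N$ and a principal-component readout, and its degree requirement depends on $\eta$ and $T$. Theorem~\ref{gap} allows any diverging width and a fixed degree, but it concerns the order parameter rather than a classifier. Both take $N\to\infty$ at a fixed depth. They therefore do not describe the k-means experiments of \cite{KTO} at $D=T=100$, and do not contradict them. Treating constant width at depth of order $\log N$ would require control of the fluctuations between vertices over that many layers. We have also not treated activations that are not odd.

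\appendix

\section{Derivation of the detectability limit}\label{appA}

Throughout this appendix, $\theta>1$, $\eta$ and $T\ge1$ are fixed. ``With high probability'' (w.h.p.) refers to $N\to\infty$ at fixed large $c$. A quantity is $o(1)$ if, for each $\delta>0$ and all sufficiently large $c$, its size is at most $\delta$ w.h.p. It is $O(1)$ if it is bounded w.h.p.\ by a constant independent of $c$ and $N$. Vectors are measured in Euclidean norm and matrices in operator norm. Constants $C$ depend only on $\psi$, $\theta$ and the input law. Constants $L$ may depend on everything except $N$.

\subsection{The renewal equation}

\begin{proof}[Proof of Lemma~\ref{renewal}]
Iterating Eq.~(\ref{rec}) gives $p_t=v_0\gamma_{t,t}^2x^{2t}+(1-a)\sum_{k<t}\gamma_{t,k}^2x^{2k}$. Put $r_0=1$, and $r_t=(1-a)/(v_0\gamma_{t,t}^2\ell_*^{2t})$ for $t\ge1$. Since $\gamma_{t,k}=\gamma_{t,t}/\gamma_{t-k,t-k}$,
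\begin{equation}\label{pt}
p_t(x)=(1-a)\sum_{k=0}^t\frac{r_{t-k}}{r_t}\Bigl(\frac x{\ell_*}\Bigr)^{2k}\qquad(t\ge1).
\end{equation}
We have $\int p_t\,d\varrho=1$ for $t\ge1$, and $\int x^{2k}d\varrho$ is the Catalan number $\mathrm{Cat}_k$. Therefore
\[
r_t=\sum_{k=1}^tf_kr_{t-k},\qquad f_k=\Bigl(\frac1a-1\Bigr)\mathrm{Cat}_k\,\ell_*^{-2k}.
\]
The Catalan generating function gives $\sum_{k\ge1}\mathrm{Cat}_k(\vartheta+1/\vartheta)^{-2k}=\vartheta^{-2}$ for $\vartheta\ge1$. Hence $\sum_kf_k=\min\{1,1/a-1\}$, and $f_t\le r_t\le1$.

If $a\ge1/2$, then $\ell_*=2$ and $r_t\ge f_t\ge t^{-3/2}/C$. If $a<1/2$, then $\ell_*>2$, so $(f_k)$ is a probability distribution with full support and finite mean. The renewal theorem then gives $\inf_tr_t>0$. All the claims follow by reading off the coefficients in Eq.~(\ref{pt}).
\end{proof}

\subsection{The trimmed graph}

For $0\le t\le T$, let $V_t$ be the set of $(2T+2+t)$-good vertices, and let $P_t$ be the coordinate projection onto $V_t$. All neighbors of a vertex of $V_{t+1}$ lie in $V_t$. Put $B=P_0AP_0/\sqrt c$.

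We use two known facts about the SBM.
\begin{itemize}
\item The empirical law of labeled balls of any fixed radius converges in probability to that of a Poisson$(c)$ Galton--Watson tree, in which each child copies the label of its parent with probability $(1+\lambda)/2$ \cite{MNS15,BLM}. Given the tree, $\E\sigma_v\sigma_w=\lambda^{d(v,w)}$.
\item For $\theta>1$, two eigenvalues of the non-backtracking matrix converge in probability to $c$ and $c\lambda$. For each $\delta>0$, all the others have modulus at most $\sqrt c+\delta$ w.h.p.\ \cite[Theorem 4]{BLM}.
\end{itemize}
The first fact and Poisson tail bounds show that, for fixed $r$ and large $c$, w.h.p.\ at most $Ne^{-c^{1/3}}$ vertices fail to be $r$-good.

Let $U_k$ be the orthonormal polynomials of $\varrho$, so that $xU_k=U_{k+1}+U_{k-1}$ with $U_{-1}=0$. Expand a polynomial as $p=\sum_k\hat p(k)U_k$. We say that an array $F$ has \emph{profile} $p$ if, uniformly in its indices and with $k=d(i,j)$,
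\[
F_{ij}=c^{-k/2}\bigl(\hat p(k)+o(1)\bigr)\quad(k\le\deg p),\qquad
|F_{ij}|\le L\sqrt{\log N/N}\quad(k>\deg p).
\]
Inside a good ball around $j$, a vertex at distance $k$ has $c(1+o(1))$ neighbors at distance $k+1$, and one at distance $k-1$ if $k\ge1$. Applying $A/\sqrt c$ therefore replaces $\hat p(k)$ by $\hat p(k-1)+\hat p(k+1)$. That is, it changes the profile from $p$ to $xp$. We call this the \emph{counting rule}.

\begin{lemma}\label{graph}
The matrix $B$ has an eigenvalue $\ell_1=\sqrt c\,(1+o(1))$ with unit eigenvector $e=\mathbf 1/\sqrt N+o(1)$, and an eigenvalue $\ell+o(1)$ with unit eigenvector $u$. All other eigenvalues have modulus at most $2+o(1)$. With a suitable sign, $\langle u,\sigma\rangle/\sqrt N=\sqrt{1-\theta^{-2}}+o(1)$. The empirical law of $\sqrt N\sigma_iu_i$ is within $o(1)$ of $\mathcal N(\sqrt{1-\theta^{-2}},\theta^{-2})$ in the L\'evy metric, and $P_Tu=u+o(1)$.
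\end{lemma}

\begin{proof}
We count outliers with the Bethe Hessian, as in \cite{SKZ,MRW}. Let $H(z)=(z^2-1)I-zA+\Delta$, where $\Delta$ is the degree matrix. By the Ihara--Bass formula, the zeros of $\det H$ with $|z|>1$ are non-backtracking eigenvalues, with the same multiplicities. The matrix $H(z)$ is positive definite for large real $|z|$, and at a zero of multiplicity $m$ at most $m$ of its eigenvalues change sign. Thus, for $z_0=\sqrt c+1$, w.h.p.\ $H(z_0)$ has at most two negative eigenvalues and $H(-z_0)$ has none. Restrict these quadratic forms to $V_0$, where degrees are at most $c+c^{3/4}$. It follows that all but at most two eigenvalues of $B$ have modulus at most $2+o(1)$.

Fix a polynomial $p$ of degree $n$. By the counting rule, the row of $p(B)$ at a $(2T+2+n)$-good vertex has profile $p$. The other vertices are negligible in empirical moments, since every entry of $p(B)\sigma$ is $O(c^{n/2})$.

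On the limiting tree with root $o$, put $\zeta_k=c^{-k/2}\sum_{|v|=k}\sigma_v$, where $|v|=d(o,v)$. At a good root, the difference $(p(B)\sigma)_o-\sum_k\hat p(k)\zeta_k$ has, given the tree, second moment at most
\[
o(1)\sum_{|v|,|w|\le n}c^{-(|v|+|w|)/2}\lambda^{d(v,w)}=o(1).
\]
Given the earlier generations, $\sum_{|v|=k}\sigma_v$ is a difference of two independent Poisson variables. Its mean is $c\lambda\sum_{|v|=k-1}\sigma_v$, and its variance is $c$ times the size of generation $k-1$. Hence, as $c\to\infty$, the variables $\zeta_k-\theta\zeta_{k-1}$ converge to independent standard Gaussians, independent of $\sigma_o$. Also $\E\sigma_o\zeta_k=\theta^k$, so
\[
\frac{\sigma^\top p(B)\sigma}{N}=\sum_k\hat p(k)\theta^k+o(1)=\int p\,d\nu+o(1),
\qquad
\nu(dx)=\frac{\varrho(dx)}{1-\theta x+\theta^2}+(1-\theta^{-2})\,\delta_\ell .
\]
The second equality follows from $(1-\theta x+\theta^2)^{-1}=\sum_k\theta^{-k-2}U_k(x)$ and $U_k(\ell)=(\theta^{k+1}-\theta^{-k-1})/(\theta-\theta^{-1})$.

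By the method of moments, the spectral measure of $\sigma/\sqrt N$ converges weakly to $\nu$. Moreover, $\|B\|$ and $\mathbf 1^\top B\mathbf 1/N$ both equal $\sqrt c\,(1+o(1))$. So one of the two possible outliers is $\ell_1$, and the other must carry the atom of $\nu$. This proves the claims on the eigenvalues, on $e$, and on $\langle u,\sigma\rangle$.

Finally, take $p=\theta^{-n}U_n$. The continuous part of $\nu$ contributes at most $C\theta^{-2n}$ to $\int p^2d\nu$. Therefore
\[
\bigl\|p(B)\sigma/\sqrt N-u/\sqrt{1-\theta^{-2}}\bigr\|\le C\theta^{-n}+o(1).
\]
The limiting law of $\sigma_o\theta^{-n}\zeta_n$ is $\mathcal N(1,\sum_{k=1}^n\theta^{-2k})$. Letting $n$ grow gives the law of $\sqrt N\sigma_iu_i$. Both the empirical law and its limit have second moment one. This gives uniform integrability, so $u$ has mass $o(1)$ outside $V_T$.
\end{proof}

From now on, we condition on a graph and labels with these properties.

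\subsection{Linear part and remainder of a layer}

Let $M^t=Y^tY^{t\top}/D$ and $K^t=AM^tA/c$. Given the first $t$ layers, the columns of $X^{t+1}$ are i.i.d.\ $\mathcal N(0,cK^t)$. For $i\in V_{t+1}$, let $h_n(i)$ be the coefficients of $z\mapsto\phi_{t+1}(\sqrt{cK^t_{ii}}\,z)$ in the orthonormal Hermite basis. Only odd $n$ occur. Define a diagonal matrix $S^t$ and a remainder $\Xi^{t+1}$ by
\[
S^t_{ii}=\frac{h_1(i)}{\sqrt{K^t_{ii}}},\qquad
\Xi^{t+1}_{i\mu}=Y^{t+1}_{i\mu}-S^t_{ii}\frac{X^{t+1}_{i\mu}}{\sqrt c}.
\]
For $i\notin V_{t+1}$, put $S^t_{ii}=s_t$ and $\Xi^{t+1}_{i\mu}=0$. Given the past, the columns of $\Xi^{t+1}$ are i.i.d., centered, and uncorrelated with every linear function of $W^t$. Let $R^{t+1}$ be their covariance matrix.

\begin{lemma}\label{kernel}
For $t<T$, we have $S^t=s_tI+o(1)$ and $R^{t+1}=(1-a)P_{t+1}+o(1)$.
\end{lemma}

\begin{proof}
We show along the way that $M^t$ has profile $p_t$ on $V_t\times V_t$. For $t=0$ this is Hoeffding's inequality. Assume it for $t$. By the counting rule, $K^t$ has profile $x^2p_t$ on $V_{t+1}\times V_{t+1}$, and in particular $K^t_{ii}=q_t+o(1)$.

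For both kinds of network, $\phi_{t+1}(\sqrt{cq}\,g)\to\psi(g)$ in $L^2$ as $c\to\infty$ and $q\to q_t$. Hence $h_1(i)=\sqrt a+o(1)$ and $\sum_nh_n(i)^2=1+o(1)$, uniformly on $V_{t+1}$. This gives the claim on $S^t$.

With $\rho_{ij}=K^t_{ij}/\sqrt{K^t_{ii}K^t_{jj}}$, Mehler's formula reads $R^{t+1}_{ij}=\sum_{n\ge3}h_n(i)h_n(j)\rho_{ij}^n$. The diagonal entries are $1-a+o(1)$, and $|R^{t+1}_{ij}|\le2|\rho_{ij}|^3$. In each row, the off-diagonal entries therefore have absolute sum at most
\[
O(1)\sum_{k=1}^{2t+2}c^kc^{-3k/2}+LN(\log N/N)^{3/2}=o(1).
\]
This gives the claim on $R^{t+1}$. On $V_{t+1}\times V_{t+1}$, the conditional mean of $M^{t+1}$ is $S^tK^tS^t+R^{t+1}$, which has profile $p_{t+1}$. Hoeffding's inequality and a union bound over pairs complete the induction.
\end{proof}

Put $\Xi^0=P_0Y^0$, and define
\begin{equation}\label{sur}
\tilde Y^0=\Xi^0,\qquad \tilde Y^{t+1}=S^tB\tilde Y^tW^t+\Xi^{t+1}.
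\end{equation}
By induction, $P_t\tilde Y^t=P_tY^t$ exactly.

We need a bound on $\|\Xi^t\|$ whose constant does not grow with the layer. The next lemma provides it. Its proof uses the barrier method of \cite{BSS}, applied to sample covariance matrices as in \cite{SV,CT}.

\begin{lemma}\label{barrier}
Let $D\le N$. Let $\xi_1,\dots,\xi_D\in\mathbb R^N$ be i.i.d.\ images of standard Gaussian vectors under an $L$-Lipschitz map, with $\E\xi_1\xi_1^\top\preceq I$. Then the matrix with these columns has norm at most $4\sqrt N$ with probability tending to one, uniformly for fixed $L$.
\end{lemma}

\begin{proof}
Put $H_\mu=\sum_{j\le\mu}\xi_j\xi_j^\top$, $z_\mu=8N+3\mu$ and $\Psi_\mu=\tr(z_\mu-H_\mu)^{-2}$, so that $\Psi_0=1/(64N)$. Suppose that $H_{\mu-1}\prec z_{\mu-1}$ and $\Psi_{\mu-1}\le1/(16N)$, and let $G=(z_\mu-H_{\mu-1})^{-1}$. Then $\tr G\le1/4$ and $\|G\|\le N^{-1/2}$. Gaussian concentration of $\|G^{1/2}\xi_\mu\|$ shows that $y=\xi_\mu^\top G\xi_\mu$ is at most $1/2$, except with probability exponentially small in $\sqrt N$.

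When $y\le1/2$, we have $H_\mu\prec z_\mu$. The Sherman--Morrison formula and the Cauchy--Schwarz inequality then give
\[
\Psi_\mu=\tr G^2+\frac{2\xi_\mu^\top G^3\xi_\mu}{1-y}+\frac{(\xi_\mu^\top G^2\xi_\mu)^2}{(1-y)^2}\le\tr G^2+6\,\xi_\mu^\top G^3\xi_\mu .
\]
The right side has conditional mean at most $\tr G^2+6\tr G^3$, which is at most $\Psi_{\mu-1}$ by convexity of $z^{-2}$.

Stop $\Psi$ when it exceeds $1/(16N)$, and set it permanently to zero if $y>1/2$ occurs first. The result is a nonnegative supermartingale. By the maximal inequality, $H_D\prec11N$ with probability at least $2/3$ for large $N$. The norm of the matrix is an $L$-Lipschitz function of the Gaussian variables, so concentration around its median finishes the proof.
\end{proof}

If $\|\tilde Y^t\|\le L\sqrt N$, then each column of $\Xi^{t+1}$ is an $L$-Lipschitz function of the corresponding column of $\sqrt D\,W^t$, with a new constant $L$. Lemmas~\ref{kernel} and~\ref{barrier} and Eq.~(\ref{sur}) therefore give, by induction, the first of the bounds
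\begin{equation}\label{norms}
\|\Xi^t\|\le C\sqrt N,\qquad \|W^{t-k}\cdots W^{t-1}\|\le k+2\qquad\text{w.h.p.}
\end{equation}
For $\Xi^0$ we used the standard bound for matrices with independent, bounded, centered entries. The second bound follows by induction on $k$ from the Chevet--Gordon inequality $\E\|FW\|\le\|F\|+\|F\|_{\mathrm F}/\sqrt D$ for fixed $F$ \cite{Gor}. Here we also use Gaussian concentration, and the fact that each product has squared Frobenius norm asymptotic to $D$.

\subsection{Separation of the common component}

The eigenvalue $\ell_1$ is large enough to magnify the errors in $S^t$, so we remove its direction exactly. Put $B'=B-\ell_1ee^\top$ and $\Pi=I-ee^\top$. Then $\|B'\|=\ell+o(1)$. Define
\[
v^0=e,\qquad \alpha_t=e^\top S^tBv^t,\qquad v^{t+1}=S^tBv^t/\alpha_t,\qquad Q^t=I-v^te^\top .
\]
Since $e^\top v^t=1$, we have $Bv^t=\ell_1e+B'v^t$. By induction, $\alpha_t=\ell_1(s_t+o(1))$, $v^t=e+o(1)$ and $Q^t=\Pi+o(1)$.

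Write $\tilde Y^t=v^tm^{t\top}+Z^t$, where $m^t=\tilde Y^{t\top}e$ and $Z^t=Q^t\tilde Y^t$. As $e^\top Z^t=0$, Eq.~(\ref{sur}) becomes
\begin{equation}\label{split}
\tilde Y^{t+1}=\alpha_tv^{t+1}m^{t\top}W^t+S^tB'Z^tW^t+\Xi^{t+1}.
\end{equation}
The matrix $Q^{t+1}$ annihilates the first term. With Eq.~(\ref{norms}), we obtain $Z^t=O(\sqrt N)$ and
\begin{align}
Z^{t+1}&=s_tB'Z^tW^t+\Pi\,\Xi^{t+1}+o(\sqrt N),\label{Zrec}\\
Z^t&=\sum_{k=0}^t\gamma_{t,k}\,B^k\Pi\,\Xi^{t-k}\,W^{t-k}\cdots W^{t-1}+o(\sqrt N).\label{Zsum}
\end{align}
Put $\bar m^t=m^t/(\alpha_0\cdots\alpha_{t-1})$. Since each $\alpha_t$ has order $\sqrt c$, multiplying Eq.~(\ref{split}) by $e^\top$ gives
\begin{equation}\label{mrec}
\bar m^{t+1}=W^{t\top}\bar m^t+o(\sqrt N).\end{equation}

Let $x$ be a unit vector determined by the graph and labels. Given the past, the $D$ coordinate triples of the vectors $W^{t\top}Z^{t\top}B'x$, $W^{t\top}\bar m^t$ and $\Xi^{t+1\top}\Pi x$ are i.i.d., with fourth moments at most $L$. The third component is uncorrelated with the first two. Chebyshev's inequality and Eqs.~(\ref{Zrec}) and (\ref{mrec}) yield
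\begin{align*}
\|Z^{t+1\top}x\|^2&=s_t^2\|Z^{t\top}B'x\|^2+D(1-a)\|P_{t+1}\Pi x\|^2+o(D),\\
\langle Z^{t+1\top}x,\bar m^{t+1}\rangle&=s_t\langle Z^{t\top}B'x,\bar m^t\rangle+o(D),\\
\|\bar m^{t+1}\|^2&=\|\bar m^t\|^2+o(D).
\end{align*}
At $t=0$, these three quantities equal $Dv_0\|P_0\Pi x\|^2$, $0$ and $Dv_0$, up to $o(D)$. Comparison with Eq.~(\ref{rec}) gives
\begin{equation}\label{iso}
\|Z^{t\top}x\|^2\le D\bigl(p_t(\ell)+o(1)\bigr).
\end{equation}
For $x=u$, with $w=Z^{T\top}u$, it gives
\begin{equation}\label{signal}
\|w\|^2=D\bigl(p_T(\ell)+o(1)\bigr),\qquad
\langle w,\bar m^T\rangle=o(D),\qquad
\|\bar m^T\|^2=D\bigl(v_0+o(1)\bigr).
\end{equation}

\subsection{Recovery above the limit}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Put $m=m^T$, $\bar v=P_Tv^T=e+o(1)$ and $\bar u=P_Tu=u+o(1)$. The matrix used by the readout is
\[
P_TY^T=\bar vm^\top+\bar uw^\top+F,\qquad F=P_T(I-uu^\top)Z^T .
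\]
On the complement of $e$ and $u$, the matrix $B$ has norm at most $2+o(1)$, and $2\le\ell_*$. Lemma~\ref{renewal} and Eqs.~(\ref{norms}), (\ref{Zsum}) and (\ref{signal}) thus give
\[
\|F\|\le CT^3\sqrt N,\qquad \|w\|\ge C^{-1}(\ell/\ell_*)^T\sqrt{\eta N},
\]
while $\|m\|$ has order $c^{T/2}\sqrt N$.

Let $\varsigma$ be the second singular value of $P_TY^T$, with singular vectors $\hat x$ and $\hat y$. The pair $\bar v,\bar u$ is orthonormal up to $o(1)$, and so is the pair $m/\|m\|,w/\|w\|$. Weyl's inequality therefore gives
\[
(1-o(1))\|w\|-\|F\|\le\varsigma\le\|Z^T\|.
\]
The singular vector equations show that $|\hat x^\top\bar v|\,\|m\|$ and $|m^\top\hat y|\,\|\bar v\|$ are both at most $2\|Z^T\|$. Hence $(\hat x^\top\bar v)(m^\top\hat y)=o(\sqrt N)$, and
\[
\varsigma=\hat x^\top P_TY^T\hat y\le|\hat x^\top\bar u|\,\|w\|+\|F\|+o(\sqrt N).
\]
Combining the two estimates,
\[
|\langle\hat x,u\rangle|\ge1-CT^3\eta^{-1/2}(\ell_*/\ell)^T-o(1).
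\]
Since $\ell>\ell_*$, for any $\delta'>0$ we obtain $\|\hat x-u\|\le\delta'$, up to sign, once $T/\log(1/\eta)$ and then $c$ are large enough. The signs of $\hat x_i$ and $u_i$ can then differ only where $Nu_i^2\le\delta'$, or on at most $\delta'N$ further vertices. Both claims follow from Lemma~\ref{graph} by taking $\delta'$ small.
\end{proof}

\subsection{Failure of linear readouts below the limit}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Here $a<1/2$ and $\ell<\ell_*$. Lemma~\ref{renewal} and Eqs.~(\ref{norms}) and (\ref{Zsum}) give $s_t\le C$, $p_t(\ell)\le C$ and $\|Z^t\|\le C\sqrt N$, with $C$ independent of $t$ and $\eta$.

Condition on the first $T-1$ layers, on the high-probability event where the preceding estimates hold. This determines $v^T$. By Eq.~(\ref{split}), the column space of $P_TY^T$ lies in the span of $P_Tv^T$ and the columns $z_1,\dots,z_D$ of
\[
P_TS^{T-1}B'Z^{T-1}W^{T-1}+\Xi^T .
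\]
These columns are i.i.d., centered, $L$-Lipschitz images of Gaussian vectors. Their covariance $\Sigma$ is the sum of the covariance of the linear term and $R^T$. Lemma~\ref{kernel} and Eq.~(\ref{iso}), applied in the direction of $B'\sigma$, give
\[
\tfrac12(1-a)P_T\preceq\Sigma,\qquad \|\Sigma\|\le CN/D,\qquad \sigma^\top\Sigma\sigma\le CN .
\]

Let $E_\mu$ be the orthogonal projection onto the span of $P_Tv^T,z_1,\dots,z_\mu$, and put $b_\mu=\|E_\mu\sigma\|^2$. Then $b_0=o(N)$, and
\[
b_\mu-b_{\mu-1}=\frac{\langle(I-E_{\mu-1})\sigma,\,z_\mu\rangle^2}{\|(I-E_{\mu-1})z_\mu\|^2}.
\]
Given the earlier columns, the denominator has mean at least $\frac12(1-a)(|V_T|-D)\ge(1-a)N/4$. By Gaussian concentration, it exceeds $(1-a)N/8$ except with probability exponentially small in $N$. The increment never exceeds $N$, and the numerator has conditional mean at most $2\sigma^\top\Sigma\sigma+2\|\Sigma\|b_{\mu-1}$. Thus
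\[
\E b_\mu\le(1+C/D)\,\E b_{\mu-1}+C,\qquad\text{and so}\qquad \E b_D\le C(b_0+D).
\]
For every $w\in\mathbb R^D$, splitting the rows into $V_T$ and its complement gives
\[
|\langle Y^Tw,\sigma\rangle|\le\bigl(\sqrt{b_D}+\sqrt{N-|V_T|}\bigr)\|Y^Tw\|.
\]
The conditional expectation of the supremum in the theorem is therefore at most $C\eta+o(1)$. That supremum never exceeds one, so the claim follows for large $c$.
\end{proof}

\section{Derivation of the growth rate of the covariance gap}\label{appB}

This appendix proves Theorem~\ref{gap}. Its notation is independent of Appendix~\ref{appA}. Put $b=c-1$.

\subsection{Reduction to the regular tree}

On the $c$-regular tree, the law of large numbers shows layer by layer that $Y^tY^{t\top}/D$ converges entrywise as $D\to\infty$. The limit has the form $\mu_t+m^t$. Here $\mu_t$ is a constant, and the kernel $m^t$ depends only on distance and vanishes beyond distance $2t$. Initially $\mu_0=(\E Y^0_{11})^2$ and $m^0=v_0I$.

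The kernel of $X^{t+1}$ is then $c^2\mu_t+A^2m^t$. With $o$ a root, define
\[
q_t=(A^2m^t)_{oo},\qquad \rho^t=A^2m^t/q_t,\qquad Q_t=c^2\mu_t+q_t\le c^2,\qquad r_t=1-q_t/Q_t .
\]
Let $G_t(r)=\E[\tanh x\tanh x']$, where $x,x'$ are centered Gaussians of variance $Q_t$ and correlation $r$. The recursion is
\[
\mu_{t+1}=G_t(r_t),\qquad m^{t+1}=f_t(\rho^t),\qquad f_t(\rho)=G_t\bigl(r_t+(1-r_t)\rho\bigr)-G_t(r_t),
\]
with $f_t$ applied entrywise. By Mehler's formula, $f_t$ has nonnegative Taylor coefficients. So $m^t$ is entrywise nonnegative and positive semidefinite.

Return to the finite graph and a finite width. Call a vertex exceptional if its ball of radius $3t$ is not a tree. There are $n=o(\sqrt N)$ such vertices. If $d(i,j)>2t$, then $X^t_{i1}$ and $X^t_{j1}$ are independent given the weights, so $\E[X^t_{i1}X^t_{j1}]$ depends only on the isomorphism types of the two balls of radius $t$. It thus has one common value for all distant pairs of nonexceptional vertices. Since $\sum_i\sigma_i=0$, we may subtract that value from every term of $\sum_{i,j}\sigma_i\sigma_j\E[X^t_{i1}X^t_{j1}]$.

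For an exceptional $i$, the expectation is constant over distant nonexceptional $j$, and the labels of these $j$ sum to $O(n+1)$. Pairs with an exceptional vertex therefore contribute $O(n^2+n)=o(N)$. For the remaining near pairs, the expectation is the same as on the tree. Equation~(\ref{reg}) and $D\to\infty$ now give
\begin{equation}\label{chi}
\chi_{t+1}=2\sum_v\lambda^{|v|}(A^2m^t)_{ov}.
\end{equation}

\subsection{A criterion for marginality of the spectral edge}

We use the following standard facts about the tree \cite{FN}. The operator $B=A/(2\sqrt b)$ has norm one, and $(B^{2t})_{oo}=e^{-o(t)}$. For even $|v|$,
\[
\sum_{j\ge0}(B^{2j})_{ov}=\frac{2b}{c-2}\,b^{-|v|/2},
\]
and for odd $|v|$ this sum vanishes. The operator that averages over spheres of radius $k$ has norm
\[
\Theta_k=\Bigl(1+k\,\frac{c-2}c\Bigr)b^{-k/2}.
\]
Since $m^t$ is positive semidefinite and commutes with these operators, we have $q_t\le4b\,m^t_{oo}\le4b$ and $\rho^t_{ov}\le\Theta_{|v|}$.

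Write $f_t(\rho)=f_t'(0)(\rho+n_t(\rho))$, so that $0\le n_t(\rho)\le n_t(1)\rho^2$ on $[0,1]$. Define
\[
\kappa_t=\frac{4b\,f_t'(0)}{q_t},\qquad
I_t=\frac c{c-2}\Bigl[n_t(1)+2\sum_{k=2,4,\dots}b^{k/2}\,n_t(\Theta_k)\Bigr].
\]
Here $\kappa_t$ is the gain at the spectral edge, and $I_t$ bounds the total later contribution of the nonlinear remainder.

\begin{lemma}\label{crit}
Suppose there is $\delta>0$ such that, for all large $t$, we have $I_t\le1-\delta$ and $\kappa_t\ge\delta$, and also $\kappa_t\ge1$ whenever $q_t\le\delta$. Then the conclusion of Theorem~\ref{gap} holds.
\end{lemma}

\begin{proof}
Put $\Gamma_t=\kappa_0\cdots\kappa_{t-1}$, $m^t=v_0\Gamma_tP^t$ and $z_t=(B^2P^t)_{oo}$. Then $q_t=4bv_0\Gamma_tz_t$, and
\begin{equation}\label{Prec}
P^0=I,\qquad P^{t+1}=B^2P^t+z_t\,n_t(\rho^t).
\end{equation}
Consequently
\[
z_t=(B^{2t+2})_{oo}+\sum_{j<t}z_j\bigl(B^{2(t-j)}n_j(\rho^j)\bigr)_{oo}.
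\]
The facts above give $\sum_{k\ge1}(B^{2k}n_j(\rho^j))_{oo}\le I_j<\infty$. Summing over $t\le T$ shows that $\delta\sum_{t\le T}z_t$ is bounded independently of $T$. Hence $z_t$ is bounded above. It is also at least $e^{-o(t)}$.

As $q_t\le4b$, we get $\Gamma_t\le e^{o(t)}$. If $\Gamma_t$ is below a fixed positive constant, then $q_t\le\delta$ and so $\Gamma_{t+1}\ge\Gamma_t$. In any case $\Gamma_{t+1}\ge\delta\Gamma_t$ for large $t$. Therefore $\inf_t\Gamma_t>0$, and $\Gamma_t^{1/t}\to1$.

Let $\theta>1$, and put $\beta=(\theta+1/\theta)^2/4$. The function
\[
\Omega_k=b^{-k/2}\bigl[\theta^{-k}+\alpha(\theta^k-\theta^{-k})\bigr],\qquad
\alpha=\frac{b\theta-1/\theta}{c\,(\theta-1/\theta)}>0,
\]
is a radial eigenfunction of $A$ with eigenvalue $\sqrt b\,(\theta+1/\theta)$. The ratio $\Omega_k/\lambda^k$ is bounded above and below by positive constants. Write $\langle P\rangle=\sum_v\Omega_{|v|}P_{ov}$, so that $\langle B^2P\rangle=\beta\langle P\rangle$. By Eq.~(\ref{chi}), $\chi_{t+1}$ is within constant factors of $\Gamma_t\langle P^t\rangle$.

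For large $t$ we have $n_t(\rho^t_{ov})\le\Theta_{|v|}\rho^t_{ov}$, and $\Theta_k\to0$. Split the sum defining $\langle n_t(\rho^t)\rangle$ at a large fixed radius. Equation~(\ref{Prec}) then gives, for every $\varepsilon>0$,
\[
\beta\langle P^t\rangle\le\langle P^{t+1}\rangle\le(1+\varepsilon)\beta\langle P^t\rangle+L_\varepsilon ,
\]
with $L_\varepsilon$ independent of $t$. Thus $\chi_t^{1/t}\to\beta$.

For $\theta\le1$, note that the right side of Eq.~(\ref{chi}) increases with $\lambda$. Comparison with values of $\theta$ just above one gives $\limsup\chi_t^{1/t}\le1$. The term $v=o$ gives $\chi_{t+1}\ge2q_t\ge e^{-o(t)}$.
\end{proof}

It remains to verify the hypotheses of the lemma. We use two properties of $\tanh$. First, Gaussian integration by parts gives $G_t'(r)=Q_t\,\E[\tanh'x\,\tanh'x']$. In particular,
\begin{equation}\label{kappa}
\kappa_t=4b\,\E[\tanh'x\,\tanh'x']\quad\text{at correlation }r_t .
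\end{equation}
Second, the logistic law is a scale mixture of Gaussians \cite{AM}, so $\tanh x=\E\sign(x+\mathsf sg)$ for an independent random scale $\mathsf s$. By Sheppard's arcsine formula, there is a random variable $y\in(0,1)$, with law depending on $Q_t$, such that
\begin{equation}\label{mix}
G_t(r)=\frac2\pi\,\E\arcsin(yr).
\end{equation}

\subsection{Centered inputs}

In case (a), $\mu_t=r_t=0$ for all $t$. Hence $\kappa_t=4b\,(\E\tanh'(\sqrt{q_t}\,g))^2$. This is bounded below for $q_t\le4b$, and exceeds one when $q_t$ is small.

Equation~(\ref{mix}) gives $n_t(\rho)\le\arcsin\rho-\rho$. Thus $n_t(1)\le\pi/2-1$, and $n_t(\rho)\le\rho^3/5$ for $\rho\le5/14$. For $c\ge8$ and $k\ge2$, we have $\Theta_k\le5/14$. Moreover, $b^{k/2}\Theta_k^3=(1+k(c-2)/c)^3b^{-k}$ decreases with $c$ in this range. At $c=8$, its sum over even $k\ge2$ is
\[
\frac{2.5^3}{7^2}+\frac{4^3}{7^4}+\frac{5.5^3}{7^6}+\dots<0.35 .
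\]
Therefore $I_t\le\frac43\bigl(\frac\pi2-1+0.14\bigr)<0.95$ for all $c\ge8$. Lemma~\ref{crit} proves case (a).

\subsection{Biased inputs}

In case (b), $\mu_0>0$. By Eq.~(\ref{mix}),
\[
m^{t+1}_{oo}=G_t(1)-G_t(r_t)\le\frac2\pi\arccos r_t\le\sqrt{1-r_t}\le\frac1c\sqrt{q_t/\mu_t}.
\]
Suppose that $\mu_t\ge\min\{\mu_0,1/2\}$. As $c\to\infty$, the right side tends to zero, because $q_t\le4c$, while $G_t(1)\to1$. Both limits are uniform in $t$. For large $c$, induction thus gives $\mu_t\ge1/2$ for all $t\ge1$. It follows that $q_{t+1}\le4\sqrt{2q_t}$, and so $q_t\le33$ for all large $t$. We consider only such $t$.

At correlation $r=1-s/(2Q_t)$, the variables $x-x'$ and $(x+x')/2$ are independent, with variances $s$ and $Q_t-s/4$. Since $Q_t\ge c^2/2$, as $c\to\infty$ we have, uniformly in $t$ and in $0\le s\le66$,
\[
\sqrt{2\pi Q_t}\ \E[\tanh'x\,\tanh'x']\ \longrightarrow\ J(s)=\E\,k(\sqrt s\,g),
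\qquad k(z)=\int\tanh'(u)\tanh'(u+z)\,du .
\]
The function $J$ is positive and continuous, with $J(0)=4/3$. As $Q_t\le c^2$, Eq.~(\ref{kappa}) gives
\[
\kappa_t\ge(1-o(1))\,\frac{4J(2q_t)}{\sqrt{2\pi}} .
\]
Since $16/(3\sqrt{2\pi})>1$, both conditions on $\kappa_t$ hold for large $c$.

Next, with $s=2q_t$,
\[
1+n_t(1)=\frac{G_t(1)-G_t(r_t)}{(1-r_t)\,G_t'(r_t)}=\frac{1+o(1)}{s\,J(s)}\int_0^sJ(s')\,ds' .
\]
Because $\tanh$ is increasing, $k$ is positive. Hence
\[
\sqrt s\,J(s)=\frac1{\sqrt{2\pi}}\int k(z)\,e^{-z^2/(2s)}\,dz
\]
is strictly increasing in $s$, and it follows that $\int_0^sJ<2sJ(s)$. The ratio $\int_0^sJ/(sJ(s))$ extends continuously to $s=0$ with value one, so its maximum on $[0,66]$ is less than two. Thus $n_t(1)\le1-2\delta$ for an absolute constant $\delta>0$ and all large $c$. In other words, monotonicity makes the layer more than half linear in this state as well.

Finally, $\sum_{k=2,4,\dots}b^{k/2}\Theta_k^2\le\sum_{k=2,4,\dots}(1+k)^2b^{-k/2}\to0$ as $c\to\infty$. Therefore $I_t\le1-\delta$ for large $c$, and Lemma~\ref{crit} proves case (b). \qed

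\end{document}
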